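# The optimal order of Jacobian-free methods for the Lagrange optimality system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Lagrange optimality system of the convex problem $\min f(x)+\phi(Ex)$ can be solved by a deterministic method that accesses $\phi$ only through values of its proximity operator on $\mathbb R^m$. Suppose that $m\ge3$, that $f$ is smooth and strongly convex, that $E$ is surjective, and that the proximity operator is semismooth of order $\alpha\in(0,1]$. Then the best local R-order per evaluation that can be guaranteed is exactly $(1+\alpha)^{1/(m+1)}$. The main result is the lower bound, which holds for methods with unlimited memory. A finite-difference Newton method attains it. On an explicit class of well-conditioned problems, the two bounds determine the number of evaluations up to an additive constant.

## 1 Introduction

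We study the cost of solving the convex optimization problem
$$
\min_{x\in\mathbb R^n} f(x)+\phi(Ex), \tag{1.1}
$$
where $f$ is smooth and convex, $E\in\mathbb R^{m\times n}$, and $\phi$ is proper, lower semicontinuous and convex. Fix $c>0$ and write $P=\operatorname{prox}_{\phi/c}$. Jin and Takeuchi [1] characterized the saddle points of Fortin's augmented Lagrangian for (1.1) by the *Lagrange optimality system*, which can be written as
$$
\Phi(x,\lambda):=\begin{bmatrix}Df(x)+E^{\rm T}\lambda\\ Ex-P(Ex+\lambda/c)\end{bmatrix}=0. \tag{1.2}
$$
They proved that a linear Newton method for this system converges locally superlinearly when $D^2f$ is uniformly positive definite, $E$ is surjective and $P$ is semismooth. Each step needs a generalized Jacobian of $P$. Quasi-Newton methods need only values of $P$, but they were set aside in [1] because their superlinear convergence theory [2] requires differentiability at the solution. This leaves the question of how well any method can do with values of $P$ alone.

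For smooth equations in $m$ unknowns, reusing information pays. A finite-difference Jacobian that is kept for $s$ steps gives order $s+1$ from $m+s$ evaluations; see Shamanskii [3] and Brent [4]. With $s=m$, doubling the number of correct digits costs $O(m/\log m)$ evaluations on average. Multipoint secant methods give a comparable gain when their points stay in general position [5, Chap. 11].

Less is known for semismooth equations. Potra, Qi and Sun [6] obtained quadratic convergence from two evaluations per step for strongly semismooth equations in one variable. In several variables they treated two classes of composite equations. Charisopoulos and Davis [7] gave a superlinear method for sharp semismooth functions with known optimal value, in which the number of subgradients per step is at most the dimension. These results are upper bounds. The usual lower bounds of oracle complexity, a recent example being [8], take the dimension larger than the number of evaluations, and so do not restrict the order of convergence on a fixed problem.

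In this work we find the optimal order for (1.2) in every dimension $m\ge3$. Let $P$ be semismooth of order $\alpha\in(0,1]$, and put
$$
\tau=(1+\alpha)^{1/(m+1)}.
$$
Our main result, Theorem 3.1, states that for every deterministic method using only values of $P$ there is a problem, satisfying all the assumptions of [1], on which
$$
|x^k-\bar x|\ge \exp(-A\tau^k)\qquad\text{after } k \text{ evaluations, for every } k.
$$
Here $A$ depends only on $m$ and $\alpha$. The method may store every value it has seen and process these values in any way. Thus the bound covers quasi-Newton and multisecant methods for (1.2), Anderson acceleration, and finite-difference Newton–Krylov methods. Theorem 4.1 shows that the order $\tau$ is attained. In the strongly semismooth case $\alpha=1$, each doubling of the number of correct digits therefore costs exactly $m+1$ evaluations, asymptotically and in the worst case. The gain from reusing information disappears entirely. We know of no earlier determination of this order for methods with memory.

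The proof uses a resisting oracle [9]. The idea of bounding the order of methods with memory through an infinite sequence of perturbations goes back to Brent, Winograd and Wolfe [10], who treated smooth scalar equations. Here the perturbations must be gradients, and semismoothness forces them to be almost homogeneous about the solution. Every past evaluation therefore constrains them along a whole ray, and the main task is to control these constraints.

Section 2 constructs the perturbations. Section 3 proves the lower bound, and Section 4 gives the matching algorithm.

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $u\cdot v$ for the inner product. The proper, lower semicontinuous convex functions on $\mathbb R^m$ form the set $\Gamma_0(\mathbb R^m)$, and $\partial P$ is Clarke's generalized Jacobian. The map $P$ is *semismooth of order $\alpha$* at $\bar z$, cf. [11], if it is directionally differentiable near $\bar z$ and, for some $K$,
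$$
|P(z)-P(\bar z)-V(z-\bar z)|\le K|z-\bar z|^{1+\alpha}\qquad\text{for all } z \text{ near }\bar z,\ V\in\partial P(z). \tag{1.3}
$$

A *Jacobian-free method* knows $f$, $E$ and $c$. For each $k\ge0$ it produces an estimate $x^k$ and a point $z_{k+1}\in\mathbb R^m$ as arbitrary deterministic functions of $P(z_1),\dots,P(z_k)$. It has no other access to $\phi$, and arithmetic is exact. One evaluation of $\Phi$ costs one evaluation of $P$. A method that stops is regarded as repeating its last estimate. The *R-order* of a sequence $x^k\to\bar x$ is $\liminf_k\big(\log(1/|x^k-\bar x|)\big)^{1/k}$.

## 2 Gradient fields and proximity operators

All our hard problems have
$$
n=m,\qquad E=I,\qquad f(x)=c|x|^2. \tag{2.1}
$$
For these data, (1.2) is equivalent to
$$
z+P(z)=0,\qquad (x,\lambda)=(-z,2cz). \tag{2.2}
$$

**Definition 2.1.** The class $\mathcal C$ consists of the nonnegative $\phi\in\Gamma_0(\mathbb R^m)$ with the following properties.

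(a) $P$ is Lipschitz with constant $2/3$, and the unique solution $\bar z$ of $z+P(z)=0$ satisfies $|\bar z|\le1$.

(b) $P$ is $C^\infty$ on $\mathbb R^m\setminus\{\bar z\}$.

(c) $|P(z)-P(\bar z)-DP(z)(z-\bar z)|\le|z-\bar z|^{1+\alpha}$ for all $z\ne\bar z$.

By (c), the derivative of $s\mapsto (P(\bar z+sh)-P(\bar z))/s$ is $O(s^{\alpha-1})$, which is integrable at $0$. Hence $P$ is directionally differentiable at $\bar z$, and it is semismooth of order $\alpha$ at every point. In particular, the convergence theorem of [1, Sect. 4] applies to (2.1) for every $\phi\in\mathcal C$.

We shall construct members of $\mathcal C$ through the inverse of $\frac23(I+P)$. This keeps the singular point at the origin while the solution is being moved.

**Definition 2.2.** A *field* is a map $W=\nabla\pi$, with $\pi\in C^1(\mathbb R^m)\cap C^\infty(\mathbb R^m\setminus\{0\})$, for which the seminorm
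$$
[W]=\sup_{y\neq0}\max\left\{|DW(y)|,\ \frac{|W(y)-W(0)-DW(y)y|}{|y|^{1+\alpha}}\right\}
$$
is finite.

A field $W$ is Lipschitz with constant $[W]$. In particular, $I+W$ is a bijection when $[W]<1$.

**Proposition 2.3.** *Let $U$ be a field with $[U]\le1/20$ and $|U(0)|\le1$. Then*
$$
P=\tfrac32(I+U)^{-1}-I
$$
*equals $\operatorname{prox}_{\phi/c}$ for some $\phi\in\mathcal C$, and $\bar z=U(0)$.*

*Proof.* The map $I+U$ is the gradient of a strongly convex function, so $F=(I+U)^{-1}$ is the gradient of its conjugate. The only zero of $F$ is $\bar z=U(0)$. Away from $\bar z$, the map $F$ is smooth and $DF$ has eigenvalues in $[20/21,20/19]$. Hence $DP$ has eigenvalues in $[3/7,11/19]$. Thus $P$ is the gradient of a convex function and is Lipschitz with constant $2/3$.

By Moreau's theorem [12], a nonexpansive gradient of a convex function is the proximity operator of a member of $\Gamma_0(\mathbb R^m)$. This gives $\phi$. The fixed point of the contraction $P$ minimizes $\phi$, so adding a constant makes $\phi$ nonnegative.

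Finally, let $z\ne\bar z$ and $y=F(z)$. Then $z-\bar z=(I+DU(y))y+e$ with $|e|\le|y|^{1+\alpha}/20$. Therefore
$$
|F(z)-DF(z)(z-\bar z)|=|DF(z)e|\le\tfrac1{19}\left(\tfrac{20}{19}\right)^2|z-\bar z|^{1+\alpha},
$$
which implies (c). ∎

We need two kinds of perturbations. The first moves the solution, and the second restores a value at one point without moving the solution. In Sections 2 and 3, the letter $C$ denotes constants, at least $1$, that depend only on $m$.

**Lemma 2.4.**

(a) *For $d\in\mathbb R^m$ and $0<r\le1$ there is a field $T_{d,r}$, linear in $d$, that equals $d$ for $|y|\le r/2$, vanishes for $|y|\ge r$, and satisfies $[T_{d,r}]\le C|d|r^{-1-\alpha}$.*

(b) *Let $t=|y_0|>0$, $0<\delta\le t$ and $R\ge2t$. For $v\in\mathbb R^m$ there is a field $B_v$, linear in $v$, with $B_v(0)=0$ and $B_v(y_0)=v$. It vanishes for $|y|\ge R$, and on every ray from the origin whose distance from $y_0$ is at least $\delta$. Moreover,*
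$$
[B_v]\le C\left(\frac{|v|}{\delta}+\frac{|v\cdot y_0|}{\delta^2}\right)\left(1+\frac{\delta}{tR^\alpha}\right). \tag{2.3}
$$

*Proof.* Fix $\chi\in C^\infty(\mathbb R^m)$ with $\chi=1$ for $|y|\le1/2$ and $\chi=0$ for $|y|\ge1$.

For (a), take $T_{d,r}=\nabla\big((d\cdot y)\chi(y/r)\big)$. Then $|T_{d,r}|\le C|d|$ and $|DT_{d,r}|\le C|d|/r$. The numerator in Definition 2.2 is at most $C|d|$ and vanishes for $|y|\le r/2$, which gives the bound.

For (b), let $u=y_0/t$ and $\omega=\delta/t\le1$. Write $y=su+y^\perp$ with $y^\perp\perp u$, and define
$$
h(y)=\frac1t\left(\frac{s^2}{2}\,v\cdot u+s\,v\cdot y^\perp\right)\chi\!\left(\frac{2y^\perp}{\omega s}\right)\quad(s>0),\qquad h(y)=0\quad(s\le0).
$$
This function is smooth away from $0$ and positively homogeneous of degree two, and $\nabla h(y_0)=v$. It is supported in the cone $|y^\perp|\le\omega s/2$. Every ray in this cone passes within $\delta/2$ of $y_0$.

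On the cone, the derivatives of order $j\le2$ of the cutoff factor are at most $C(\omega|y|)^{-j}$. With $L=|v|/\delta+|v\cdot y_0|/\delta^2$, the product rule gives
$$
|h(y)|\le CL\omega^2|y|^2,\qquad|\nabla h(y)|\le CL\omega|y|,\qquad|D^2h(y)|\le CL.
$$
Put $\chi_R(y)=\chi(y/R)$, $g=h\chi_R$ and $B_v=\nabla g$. Then $|DB_v|\le CL$. By Euler's identity for $h$,
$$
DB_v(y)y-B_v(y)=\nabla\big(y\cdot\nabla g-2g\big)=\nabla\big(h\;y\cdot\nabla\chi_R\big).
$$
The right side is supported in $R/2\le|y|\le R$ and is bounded by $CL\omega R$. This proves (2.3). ∎

By (2.3), it is much cheaper to correct a value orthogonal to $y_0$ than a value parallel to it. For this reason each evaluation will cost us one dimension in the space of available perturbations.

## 3 The lower bound

**Theorem 3.1.** *Let $m\ge3$, $\alpha\in(0,1]$, $c>0$ and $\tau=(1+\alpha)^{1/(m+1)}$. There is a constant $A=A(m,\alpha)$ with the following property. For every Jacobian-free method there is $\phi\in\mathcal C$ such that, on problem (1.1) with the data (2.1),*
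$$
|x^k-\bar x|\ge\exp(-A\tau^k)\qquad\text{for all }k\ge0.
$$

### 3.1 Answering one evaluation

An evaluation at $z$ reveals the point $y=(I+U)^{-1}(z)$, and all later perturbations must vanish at $y$. The correction of Lemma 2.4(b) is expensive if $y$ lies close to the ray through an earlier point. However, a perturbation that needs a large correction can itself be used to move $y$ away from these rays. The next lemma makes this precise.

**Lemma 3.2.** *Let $0<\varepsilon\le1/200$, and let $U'$ be a field with $[U']+\varepsilon\le1/20$. Let $y_1,\dots,y_{k-1}$ be nonzero points, let $y'=(I+U')^{-1}(z)$, and suppose that $0<\theta\le|y'|$. Let $\mathcal W$ be a linear space of fields, with the norm $\|W\|=[W]+|W(0)|/\theta$.*

*Then there is $W^\circ\in\mathcal W$ with $\|W^\circ\|\le\varepsilon$ such that $y=(I+U'+W^\circ)^{-1}(z)$ satisfies $|y-y'|\le|y'|/100$ and*
$$
|W(y)|\le\frac{40k}{\varepsilon}\,\delta\,\|W\|\qquad\text{for all }W\in\mathcal W\text{ with }W(y)\cdot y=0. \tag{3.1}
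$$
*Here $\delta$ is the distance from $y$ to $\{0\}\cup\bigcup_{j<k}\mathbb R_+y_j$.*

*Proof.* Define
$$
\beta=\sup\Big\{|W(y')| : W\in\mathcal W,\ \|W\|\le\varepsilon,\ |W(y')\cdot y'|\le\tfrac12|W(y')|\,|y'|\Big\}.
$$
Since $|W(y')|\le|W(0)|+[W]|y'|\le\|W\|\,|y'|$, we have $\beta\le\varepsilon|y'|$. If $\beta=0$, the choice $W^\circ=0$ works. Otherwise choose $W^*$ admissible in the supremum with $\beta^*=|W^*(y')|\ge\beta/2$, and put
$$
y(s)=(I+U'+sW^*)^{-1}(z),\qquad0\le s\le1.
$$
Subtracting the equations for $y(s)$ and $y(s')$ gives
$$
\big|y(s)-y(s')+(s-s')W^*(y(s'))\big|\le\tfrac1{20}|y(s)-y(s')|.
$$
Taking $s'=0$ shows that $|y(s)-y'|\le2\beta^*\le|y'|/100$. Hence $|W^*(y(s))-W^*(y')|\le\beta^*/100$, and for general $s,s'$ we obtain
$$
y(s)-y(s')=-(s-s')\big(W^*(y')+e\big),\qquad|e|\le\beta^*/10. \tag{3.2}
$$

We claim that no line through the origin passes within $\beta^*/(10k)$ of two of the points $y(i/k)$, $1\le i\le k$. Such a line would pass within $3\beta^*\le0.015|y'|$ of $y'$, so its angle with $\mathbb Ry'$ would be below $1^\circ$. By (3.2), the chord joining the two points has length at least $0.9\beta^*/k$ and makes an angle of at least $54^\circ$ with $\mathbb Ry'$. Its component orthogonal to the line would then exceed $0.7\beta^*/k$. But this component is at most $0.2\beta^*/k$, which proves the claim.

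There are $k$ points and at most $k-1$ lines $\mathbb Ry_j$, and each point has norm greater than $\beta$. Thus some $y=y(i/k)$ satisfies
$$
\delta\ge\beta^*/(10k)\ge\beta/(20k).
$$
Set $W^\circ=(i/k)W^*$.

It remains to show that $|W(y)|\le2\beta$ whenever $\|W\|=\varepsilon$ and $W(y)\cdot y=0$. Suppose instead that $v=W(y)$ has $|v|>2\beta$, and put $v'=W(y')$. Then $|v-v'|\le2\varepsilon\beta\le|v|/200$, so $|v'|>\beta$. Also,
$$
|v'\cdot y'|\le|v'-v|\,|y'|+|v|\,|y'-y|\le0.015\,|v|\,|y'|\le\tfrac12|v'|\,|y'|.
$$
This contradicts the definition of $\beta$. ∎

### 3.2 Choice of scales

Let $M\ge\max\{2\cdot10^4,1/\alpha\}$ satisfy $M\ge16C$ for each of the finitely many constants $C$ in Section 3.3. These constants do not depend on $M$ or on the scales chosen here. Define
$$
\theta_k=\exp\big(-a\tau^k+b(k+k_0)\big),\qquad b=\frac{m+1}{\alpha}\log M,\qquad k_0=m+1+\frac{m+1}{\alpha}.
$$
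If $a=a(m,\alpha)$ is large enough, then for all $k\ge1$,
$$
\theta_0\le M^{-m},\qquad\theta_k\le M^{-mk}\theta_{k-1}, \tag{3.3}
$$
$$
\theta_{k-1}^{1+\alpha}=M^{(m+1)(k+m)}\theta_{k+m}, \tag{3.4}
$$
$$
\theta_{k-1}^{2+\alpha}\le\theta_{k+1}^2. \tag{3.5}
$$
Indeed, (3.3) holds for large $a$ because $\tau>1$, and (3.4) follows from $\tau^{m+1}=1+\alpha$. For (3.5), note that
$$
\log\big(\theta_{k+1}^2/\theta_{k-1}^{2+\alpha}\big)\ge a\tau^{k-1}(2+\alpha-2\tau^2)-b\alpha(k+k_0).
$$
Since $m\ge3$, we have $\tau^2\le\sqrt{1+\alpha}<1+\alpha/2$. So the right side is nonnegative for all $k$ when $a$ is large.

For $k\le\ell\le k+m-1$, put
$$
\varepsilon_k=\frac{2^{-k}}{100},\qquad r_{k,\ell}=2^{k-2\ell},\qquad\sigma_{k,\ell}=M^{(\ell-k+1)\ell}\theta_\ell.
$$
Then $r_{k,\ell}\le2^{-k}$, and $\sigma_{k,\ell}\le\theta_{\ell-1}$ by (3.3).

### 3.3 Proof of Theorem 3.1

We construct fields $U_k$ and points $y_k$, and we answer the $k$th evaluation with $\frac32y_k-z_k$. Before that evaluation, the following two statements will hold.

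**(I$_k$)** We have $[U_{k-1}]\le2\sum_{j<k}\varepsilon_j$. For every $j<k$, we have $(I+U_{k-1})(y_j)=z_j$ and $|y_j|\ge\theta_j$.

**(II$_k$)** For each $\ell=k,\dots,k+m-1$ there is a linear space $\mathcal V_{k,\ell}$ of fields, of dimension at least $\ell-k+1$. Every $W\in\mathcal V_{k,\ell}$ vanishes at $y_1,\dots,y_{k-1}$ and for $|y|\ge r_{k,\ell}$, and satisfies
$$
[W]\le|W(0)|/\sigma_{k,\ell}. \tag{3.6}
$$

The space with index $\ell$ is reserved for moving the solution at the $\ell$th evaluation. By (3.6), the map $W\mapsto W(0)$ is injective on it.

To start, take $U_0=0$ and $\mathcal V_{1,\ell}=\{T_{d,r_{1,\ell}}:d\in\mathbb R^m\}$. Then (3.6) holds, because $Cr_{1,\ell}^{-2}\le M^m\le1/\theta_0\le1/\sigma_{1,\ell}$.

Now assume (I$_k$) and (II$_k$). The answers given so far determine $x^{k-1}$ and $z_k$.

*Step 1: moving the solution.* Choose $W\in\mathcal V_{k,k}$ with $|W(0)|=100\theta_k$. Then $[W]\le100M^{-k}\le\varepsilon_k$. The three points $U_{k-1}(0)+sW(0)$, $s\in\{-1,0,1\}$, are at least $100\theta_k$ apart. Hence one of the three fields $U'=U_{k-1}+sW$ satisfies both
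$$
|z_k-U'(0)|\ge50\theta_k\qquad\text{and}\qquad|x^{k-1}+U'(0)|\ge50\theta_k. \tag{3.7}
$$
In particular, $y'=(I+U')^{-1}(z_k)$ has $|y'|\ge40\theta_k$.

*Step 2: choosing the answer.* Let $\mathcal W_k$ be the space of all fields that vanish at $y_1,\dots,y_{k-1}$ and for $|y|\ge2^{-k}$. Give it the norm $\|W\|_k=[W]+|W(0)|/\theta_k$. Apply Lemma 3.2 with $\varepsilon=\varepsilon_k$ and $\theta=\theta_k$, and set $U_k=U'+W^\circ$ and $y_k=y$. Then (I$_{k+1}$) holds.

Let $\delta_k$ be the distance from $y_k$ to $\{0\}\cup\bigcup_{j<k}\mathbb R_+y_j$, and put $\gamma_k=4000\cdot4^k$. By (3.1),
$$
|W(y_k)|\le\gamma_k\delta_k\|W\|_k\qquad\text{for all }W\in\mathcal W_k\text{ with }W(y_k)\cdot y_k=0. \tag{3.8}
$$
Every $\mathcal V_{k,\ell}$ is contained in $\mathcal W_k$. For $\ell>k$ we have $\sigma_{k,\ell}\le\theta_k$, and so
$$
\|W\|_k\le2|W(0)|/\sigma_{k,\ell}\qquad\text{for }W\in\mathcal V_{k,\ell},\ \ell>k. \tag{3.9}
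$$

*Step 3: each remaining space loses at most one dimension.* Fix $k<\ell\le k+m-1$. The fields $W\in\mathcal V_{k,\ell}$ with $W(y_k)\cdot y_k=0$ form a subspace of dimension at least $\ell-k$. If $|y_k|\ge r_{k,\ell}$, they all vanish at $y_k$. By (3.8), the same is true if $\delta_k=0$. In either case, take this subspace as $\mathcal V_{k+1,\ell}$.

Otherwise, replace each such $W$ by $W-B_v$, using Lemma 2.4(b) with
$$
y_0=y_k,\qquad v=W(y_k),\qquad\delta=\delta_k,\qquad R=r_{k+1,\ell}=2r_{k,\ell}.
$$
This replacement is linear and preserves $W(0)$, so it preserves the dimension. The new field vanishes at $y_1,\dots,y_k$ and for $|y|\ge r_{k+1,\ell}$. We have $v\cdot y_k=0$, $\delta_k\le|y_k|$ and $R^{-\alpha}\le4^\ell$. Therefore (2.3), (3.8) and (3.9) give
$$
[W-B_v]\le C16^\ell\frac{|W(0)|}{\sigma_{k,\ell}}\le M^\ell\frac{|W(0)|}{\sigma_{k,\ell}}=\frac{|W(0)|}{\sigma_{k+1,\ell}}.
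$$
These fields form $\mathcal V_{k+1,\ell}$.

*Step 4: creating a new space of dimension $m$.* It remains to construct $\mathcal V_{k+1,k+m}$. To obtain the sharp order, its size must be governed by $\theta_{k-1}$ even when $|y_k|$ is as small as $\theta_k$. Put
$$
t=|y_k|,\qquad R=(\theta_{k+1}/\theta_{k-1})^{1/\alpha}.
$$
By (3.5) and (3.3),
$$
\theta_{k-1}\le R\le M^{-mk}\le r_{k+1,k+m}.
$$
We shall find fields $W_d$, linear in $d\in\mathbb R^m$, that vanish at $y_1,\dots,y_k$ and for $|y|\ge R$, and that satisfy
$$
W_d(0)=d,\qquad[W_d]\le C16^k|d|\,\theta_{k-1}^{-1-\alpha}. \tag{3.10}
$$
Since $C16^k\le M^{k+m}$, identity (3.4) then gives $[W_d]\le|d|/\sigma_{k+1,k+m}$, as required.

If $t\ge\theta_{k-1}/8$, take $W_d=T_{d,\theta_{k-1}/8}$.

Suppose now that $t<\theta_{k-1}/8$. We claim that
$$
\operatorname{dist}(y_k,\mathbb R_+y_j)\ge\delta:=\frac{\theta_{k+1}}{2\gamma_k}\qquad\text{whenever }j<k\text{ and }|y_j|\le R. \tag{3.11}
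$$
The space $\mathcal V_{k,k+1}$ has dimension at least two. It therefore contains a field $W$ with $|W(0)|=1$ and $W(y_k)\cdot y_k=0$. By (3.6) and (3.9),
$$
[W]\le\frac1{M\theta_{k+1}},\qquad\|W\|_k\le\frac1{\theta_{k+1}}.
$$
Let $sy_j$ be the point of the ray nearest to $y_k$, and put $\Delta=|y_k-sy_j|$. Then $\Delta\ge\delta_k$ and $s|y_j|\le t$. As $|y_j|\ge\theta_{k-1}$, we have $0\le s\le1/8$.

The function $g(\rho)=(W(\rho y_j)-W(0))/\rho$ satisfies $g(1)=-W(0)$ and $|g'(\rho)|\le[W]\rho^{\alpha-1}|y_j|^{1+\alpha}$. Integrating from $s$ to $1$ gives
$$
|W(sy_j)-(1-s)W(0)|\le\frac{[W]\,s|y_j|^{1+\alpha}}{\alpha}\le\frac{[W]\,tR^\alpha}{\alpha}\le\frac1{8\alpha M}\le\frac18.
$$
This inequality is trivial when $s=0$. Combining it with (3.8), we find
$$
\frac34\le|W(sy_j)|\le|W(y_k)|+[W]\Delta\le\frac{(\gamma_k+1)\Delta}{\theta_{k+1}},
$$
which proves (3.11).

We have $\delta\le\theta_k\le t$ and $R\ge2t$. So we may apply Lemma 2.4(b) with $y_0=y_k$ and these values of $\delta$ and $R$. Set
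$$
W_d=T_{d,\theta_{k-1}}-B_d.
$$
Both terms equal $d$ at $y_k$. The first vanishes at every earlier point $y_j$ because $|y_j|\ge\theta_{k-1}$. The second vanishes there either by (3.11) or because $|y_j|>R$. Finally, (2.3) and (3.5) give
$$
[B_d]\le C|d|\left(\frac t{\delta^2}+\frac1{\delta R^\alpha}\right)\le C16^k|d|\frac{\theta_{k-1}}{\theta_{k+1}^2}\le C16^k|d|\,\theta_{k-1}^{-1-\alpha}.
$$
This proves (3.10) and completes the induction.

*Step 5: passage to the limit.* The increment $U_k-U_{k-1}$ has seminorm at most $2\varepsilon_k$ and vanishes for $|y|\ge2^{-k}$. Its value at $0$ has norm at most $101\theta_k$. Hence $U_k$ converges uniformly to a gradient map $U$, and the sequence is eventually constant near each $y\ne0$. Thus $U$ is a field with $[U]\le1/50$ and $|U(0)|\le1$.

Proposition 2.3 yields $\phi\in\mathcal C$ with $\bar x=-U(0)$. Since $(I+U)(y_k)=z_k$ for all $k$, its proximity operator returns exactly the answers that we gave. Run on this fixed $\phi$, the method therefore produces the estimates $x^k$ used in the construction.

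After Step 1 of the $k$th round, the value of the field at the origin changes by at most $\theta_k+101\sum_{j>k}\theta_j\le2\theta_k$. So (3.7) gives
$$
|x^{k-1}-\bar x|\ge48\theta_k\ge\exp(-a\tau^k).
$$
The theorem follows with $A=a\tau$. ∎

### 3.4 Local methods

A local method takes a starting point as an additional input, and its region of fast convergence may depend on $\phi$. This does not allow it to escape the bound.

**Corollary 3.3.** *Let $m\ge3$, and let a Jacobian-free method for the data (2.1) be assigned to every starting point $(x,\lambda)$. Then there are $\phi\in\mathcal C$ and a sequence of starting points tending to $(\bar x,\bar\lambda)$ such that none of the corresponding runs converges to $\bar x$ with R-order greater than $\tau$.*

*Proof.* Let $\zeta_0=0$ and $\zeta_j=-P(\zeta_{j-1})$. For $\phi\in\mathcal C$, the starting points $(-\zeta_j,2c\zeta_j)$ converge to the solution. Choose indices $j(i)\le i$ so that every positive integer occurs infinitely often.

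We combine the runs into a single method. In stage $i$, it computes $\zeta_i$ and then continues run $j(i)$ for $i!$ evaluations, reporting the estimates of that run. Apply Theorem 3.1 to this method. At the end of stage $i$, the active run has made $k\ge i!$ evaluations, while the combined method has made $(1+o(1))\,i!$. Thus the error of every run is at least $\exp(-A\tau^{(1+o(1))k})$ along an infinite sequence of values of $k$. ∎

## 4 A Jacobian-free Newton method of optimal order

We return to general $f$ and $E$, and show that the order $\tau$ is attained. We use two known facts.

- Every $V\in\partial P(z)$ is symmetric and satisfies $0\preceq V\preceq I$ [13, Thm. 3.2].
- For all $z,z'$, we have $P(z')-P(z)=J(z'-z)$ for some $J$ in the convex hull of $\partial P([z,z'])$ [14, Prop. 2.6.5].

Difference quotients in different directions may come from different matrices $J$. By symmetry, each of them still gives one valid scalar equation for the Newton step. The idea of collecting independent scalar equations from semismoothness appears in [7], and the two-evaluation scheme of [6] is a one-dimensional precedent.

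**Algorithm 1** (one step from $(x,\lambda)$).

1. Put $z=Ex+\lambda/c$ and evaluate $p=P(z)$. Stop if $\Phi(x,\lambda)=0$.
2. Set $h=|\Phi(x,\lambda)|^2$, $H=D^2f(x)$ and $S=cEH^{-1}E^{\rm T}$.
3. For $i=1,\dots,m$, choose by a fixed rule a unit vector $v_i$ orthogonal to $q_1,\dots,q_{i-1}$, and compute
$$
u_i=\frac{(I+S)v_i}{|(I+S)v_i|},\qquad a_i=\frac{P(z+hu_i)-p}{h},\qquad q_i=a_i+S(u_i-a_i).
$$
4. Solve the following system, and set $(x^+,\lambda^+)=(x+d_x,\lambda+d_\lambda)$:
$$
\begin{aligned}
Df(x)+E^{\rm T}\lambda+Hd_x+E^{\rm T}d_\lambda&=0,\\
u_i\cdot(Ex+Ed_x-p)-a_i\cdot(Ed_x+d_\lambda/c)&=0,\qquad i=1,\dots,m.
\end{aligned} \tag{4.1}
$$

Each step uses $m+1$ evaluations of $P$ and nothing from earlier steps.

**Theorem 4.1.** *Let $\bar\xi=(\bar x,\bar\lambda)$ solve (1.2). Assume that $E$ is surjective, that $D^2f$ is positive definite at $\bar x$ and $\alpha$-Hölder continuous near $\bar x$, and that (1.3) holds at $\bar z=E\bar x+\bar\lambda/c$. Then Algorithm 1 is well defined for $\xi=(x,\lambda)$ near $\bar\xi$, and there is $L$ such that*
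$$
|\xi^+-\bar\xi|\le L|\xi-\bar\xi|^{1+\alpha}.
$$
*In particular, it converges locally with R-order at least $\tau$ per evaluation.*

*Proof.* We first bound the inverse of the matrix of (4.1). Near $\bar x$, the eigenvalues of $S$ lie in a fixed interval $[\mu,\nu]$ with $\mu>0$. Write $a_i=J_iu_i$ with $J_i\in\operatorname{conv}\partial P([z,z+hu_i])$. Then $|2a_i-u_i|\le1$ and
$$
q_i=\tfrac12(I+S)u_i+\tfrac12(I-S)(2a_i-u_i).
$$
Hence $|q_i|\le1+\nu$ and
$$
v_i\cdot q_i\ge\frac{|(I+S)v_i|-|(I-S)v_i|}2=\frac{2\,v_i\cdot Sv_i}{|(I+S)v_i|+|(I-S)v_i|}\ge\frac\mu{1+\nu}.
$$
So each $q_i$ has distance at least $\mu/(1+\nu)$ from the span of its predecessors. The matrix with rows $q_i$ thus has determinant at least $(\mu/(1+\nu))^m$ in absolute value, and its inverse is uniformly bounded. Eliminating $d_x$ from (4.1) leaves a system for $d_\lambda$ with rows $-q_i/c$. Therefore the matrix of (4.1) also has a uniformly bounded inverse.

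Next, put $e=|\xi-\bar\xi|$ and insert the exact step $\bar\xi-\xi$ into (4.1). The residual of the first equation is
$$
Df(x)+H(\bar x-x)-Df(\bar x)=O(e^{1+\alpha}).
$$
Since $J_i$ is symmetric and $E\bar x=P(\bar z)$, the residual of the $i$th scalar equation is
$$
u_i\cdot\big(P(\bar z)-P(z)-J_i(\bar z-z)\big).
$$
For $z'\in[z,z+hu_i]$ and $V\in\partial P(z')$, estimate (1.3) and nonexpansiveness give
$$
|P(\bar z)-P(z)-V(\bar z-z)|\le K(|z-\bar z|+h)^{1+\alpha}+2h.
$$
By convexity the same bound holds for $J_i$. As $h=O(e^2)$, all the residuals are $O(e^{1+\alpha})$, and the bound on the inverse completes the proof. ∎

**Corollary 4.2.** *Let $m\ge3$. Let $N(\epsilon)$ be the least number of evaluations with which a Jacobian-free method can guarantee $|x-\bar x|\le\epsilon$ for the data (2.1) and all $\phi\in\mathcal C$. Then, as $\epsilon\to0$,*
$$
N(\epsilon)=(m+1)\,\frac{\log\log(1/\epsilon)}{\log(1+\alpha)}+O(1),
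$$
*where the bounded term depends only on $m$, $\alpha$ and $c$.*

*Proof.* Theorem 3.1 gives $A\tau^{N(\epsilon)}\ge\log(1/\epsilon)$, which is the lower bound. The constant $L$ and the radius of the neighborhood in Theorem 4.1 are uniform over $\mathcal C$. Starting from $0$, a bounded number of steps $z\leftarrow-P(z)$ therefore brings $(-z,2cz)$ into this neighborhood, with an error $e_0$ satisfying $L^{1/\alpha}e_0\le1/2$. After $j$ steps of Algorithm 1, the error satisfies $L^{1/\alpha}e_j\le2^{-(1+\alpha)^j}$. This gives the upper bound. ∎

## 5 Conclusion

For $m\ge3$ and proximity operators that are semismooth of order $\alpha$, the optimal order of deterministic Jacobian-free methods for the Lagrange optimality system is $(1+\alpha)^{1/(m+1)}$ per evaluation. A step of the Newton method of [1] can be replaced by a step that uses $m+1$ values of the proximity operator. In the worst case, no way of storing or updating past information lowers this cost.

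The lower bound does not cover $m\le2$, randomized methods, or methods that also evaluate $\phi$. It concerns the whole semismooth class, so faster methods may exist for particular proximity operators. We leave these cases open.
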